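\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmq}{Remark}[section]
\newcommand\M{\mathcal{M}}
\newcommand\barF{\overline{F}}
\newcommand\eps{\varepsilon}

\title{Sharp efficiency bounds for a simple estimator of the $\M$-index over known tail bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cadena estimated the $\M$-index of a tail, which extends the tail index, from one order statistic. We determine how much this estimator can be improved when the log-tail lies in a known band around $\log(Cx^{-\alpha})$, with $C$ known. The half-width $r$ of the band may be any positive continuous monotone function of $z=\alpha\log x$ such that $r(z)/z$ decreases to zero. Estimators are compared through the length of uniformly valid, equal-tailed, fixed-length confidence intervals for $\log\alpha$. For every such band, no estimator is asymptotically better than Cadena's, at its best rank, by more than the fraction $\frac12e^{-3/2}\approx11.2\%$. No fixed improvement larger than $1-2e^{-2/e}\approx4.2\%$ holds for all large sample sizes. Both constants are attained. The proofs rest on a formula for the minimax length that is exact at every sample size.
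\end{abstract}

\section{Introduction}

The heaviness of a tail $\barF=1-F$ is usually measured by its index of regular variation. Cadena and Kratz \cite{CK} studied a wider class $\M$, in which such an index still exists. A tail belongs to $\M$, with $\M$-index $-\alpha$, if and only if
\begin{equation}\label{M}
\lim_{x\to\infty}\frac{\log\barF(x)}{\log x}=-\alpha
\end{equation}
(see \cite[Theorem 1]{Cad}). Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of an i.i.d.\ sample from $F$. Starting from \eqref{M}, Cadena \cite{Cad} introduced
\begin{equation}\label{est}
\hat\alpha_k=\frac{\log(Cn/k)}{\log X_{n-k:n}},
\end{equation}
where $C>0$ is given. That paper proves consistency for continuous tails in $\M$ with $\alpha>0$, and announces the rate $n^{-1/2}$ when $\barF(x)=Cx^{-\alpha}(1+o(x^{-\beta}))$. Since \eqref{est} discards all order statistics but one, we ask how much better one can do with the whole sample and the same prior information.

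Lower bounds for the tail index begin with Hall and Welsh \cite{HW}, who found the rate $n^{-\rho/(1+2\rho)}$ for a remainder of order $x^{-\rho\alpha}$. Drees \cite{D98} allowed non-algebraic remainders. In \cite{D01} he reduced the problem to a white noise model, and showed that the Hill estimator gives confidence intervals slightly longer than the best ones. Non-asymptotic bounds are due to Novak \cite{Nov}, and bounds for adaptive estimation to Carpentier and Kim \cite{CaK} and Boucheron and Thomas \cite{BT}. Uniformly valid intervals were recently studied by Sasaki and Wang \cite{SW} and Zhou \cite{Zh}. These works concern regularly varying tails. As far as we know, they give neither the minimax accuracy for a known $C$ nor a sharp efficiency bound over all shapes of the remainder.

We bound the remainder in \eqref{M} by a known monotone envelope $r$, as defined in Section \ref{def}. Every tail in $\M$ with $\alpha>0$ admits such an envelope. Let $w_n^*$ be the smallest half-length of a uniformly valid, equal-tailed, fixed-length confidence interval for $\log\alpha$. Let $\hat w_n$ be the same quantity for intervals centred at $\log\hat\alpha_k$, with the best non-random $k$. Our main result, Theorem \ref{main}, states that
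\[
\min_r\ \liminf_{n\to\infty}\frac{w_n^*}{\hat w_n}=1-\tfrac12e^{-3/2},
\qquad
\min_r\ \limsup_{n\to\infty}\frac{w_n^*}{\hat w_n}=2e^{-2/e}.
\]
These constants depend neither on $C$ nor on the confidence level. We also find $w_n^*$ exactly for every $n$. For a remainder $Ax^{-\rho\alpha}$ its order is $n^{-\rho/(1+2\rho)}/\log n$. Thus knowing $C$ gains a factor $\log n$ over the Hall--Welsh rate, but does not give the rate $n^{-1/2}$.

Three ideas are borrowed. The criterion, and the passage from a minimax test to a minimax estimator, are those of Huber \cite{Hub}; least favourable pairs are treated in general by Huber and Strassen \cite{HS}. Our limiting variational problem is a modulus of continuity in the sense of Donoho \cite{Don}. For a power remainder its solution is the kernel of Sacks and Ylvisaker \cite{SY}, and the number $\kappa(\rho)$ below is the efficiency of the uniform kernel relative to that kernel (compare \cite{AK,D01}). Finally, the second constant is obtained by means of P\'olya peaks (see \cite{DS}).

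Section \ref{results} contains the results and their proofs, Section \ref{appl} gives examples, and Section \ref{concl} concludes. A standard lemma on tests is proved in the appendix.

\section{Main results}\label{results}

Throughout, $C>0$, $z_0\ge\max(1,\log C)$ and $p\in(0,1/2)$ are fixed. We write $\Phi$ for the standard normal distribution function (d.f.), $q=\Phi^{-1}(1-p)$, and $\|\cdot\|$ for the norm of $L^2(0,\infty)$. The observations are positive, and $Y=\log X$.

\subsection{Defining the classes and the criterion}\label{def}

An \emph{envelope} is a function $r:[z_0,\infty)\to(0,\infty)$ such that
\begin{equation}\label{r}
\text{$r$ is continuous and monotone, and $r(z)/z$ is nonincreasing with limit $0$.}\tag{r}
\end{equation}
For $\alpha>0$, let $\M_\alpha(r)$ be the set of d.f.s $F$ on $(0,\infty)$ satisfying
\begin{equation}\label{band}
\bigl|\log\barF(x)-\log(Cx^{-\alpha})\bigr|\le r(\alpha\log x)
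\qquad\text{whenever }\alpha\log x\ge z_0 .
\end{equation}
Such tails satisfy \eqref{M}. Conversely, suppose that \eqref{M} holds with $\alpha>0$. The left side of \eqref{band} is then a locally bounded function $D(z)=o(z)$ of $z=\alpha\log x\ge0$. The least concave majorant of $1+D$, restricted to $[z_0,\infty)$, is an envelope for $F$. Note also that if $X$ has its d.f.\ in $\M_\alpha(r)$, then $X^t$ has its d.f.\ in $\M_{\alpha/t}(r)$ for $t>0$.

An estimator $T$ takes values in $[0,\infty]$. It may be randomized and may depend on $C,z_0,r,p$. Let $w_n(T)$ be the infimum of the $a>0$ such that
\[
P_F(T>\alpha e^{a})\le p\quad\text{and}\quad P_F(T<\alpha e^{-a})\le p
\qquad\text{for all }\alpha>0,\ F\in\M_\alpha(r),
\]
with $\inf\emptyset=\infty$. This says that the interval $\log T\pm a$ misses $\log\alpha$ on each side with probability at most $p$. Put
\[
w_n^*=\inf_Tw_n(T),\qquad \hat w_n=\min_{1\le k<n\min(1,C)}w_n(\hat\alpha_k),
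\]
where $\hat\alpha_k=\infty$ if $X_{n-k:n}\le1$. Clearly $w_n^*\le\hat w_n$.

It is convenient to make the two edges of the band monotone. For real $z$, let
\[
L(z)=\max_{s\ge\max(z,z_0)}Ce^{-s-r(s)},\qquad
U(z)=\min\Bigl\{1,\ \inf_{z_0\le s\le z}Ce^{-s+r(s)}\Bigr\}.
\]
Both functions are positive and nonincreasing, and tend to $0$ at $\infty$. The function $L$ is continuous, while $U$ equals $1$ on $(-\infty,z_0)$ and is continuous on $[z_0,\infty)$. We have $L(z)\le\min(1,Ce^{-z})\le U(z)$, and
\begin{equation}\label{LU}
F\in\M_\alpha(r)\iff L(\alpha y)\le P_F(Y>y)\le U(\alpha y)\quad\text{for all real }y.
\end{equation}

\subsection{The exact minimax length}

Let $R$ be a continuous concave d.f.\ on $[0,1]$ with $R(0)=0$, and let $R'$ be its right derivative. Consider testing whether i.i.d.\ variables $V_1,\dots,V_n$ are uniform or have d.f.\ $R$. Denote by $\pi_n(R)$ the smallest possible value of the larger of the two error probabilities. By the Neyman--Pearson lemma, it is attained by a test that decides for $R$ with probability $\varphi\bigl(\prod_iR'(V_i)\bigr)$, where $\varphi$ is nondecreasing. We need the following standard facts, proved in the appendix.

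\begin{lem}\label{test}
\begin{enumerate}
\item[(i)] If $R\le\tilde R$ are two such d.f.s, then $\pi_n(R)\ge\pi_n(\tilde R)$.
\item[(ii)] $2\pi_n(R)\ge1-n\max_u(R(u)-u)$.
\item[(iii)] Let $f$ be continuous, concave and nondecreasing on $[0,\infty)$, and constant on $[K,\infty)$, with $f(0)=0$ and $0<\|f'\|<\infty$. Let $m_n\to\infty$ and $m_n/n\to0$. Then, for large $n$,
\begin{equation}\label{G}
G_n(u)=u+\frac{2q\sqrt{m_n}}{n}\Bigl\{f\Bigl(\frac{nu}{m_n}\Bigr)-uf(K)\Bigr\}
\end{equation}
is a continuous concave d.f.\ on $[0,1]$, and $\pi_n(G_n)\to\Phi(-q\|f'\|)$.
\end{enumerate}
\end{lem}

For $a>0$ we always write $\theta=e^{2a}$. Let $R_a$ be the least concave function on $[0,1]$ whose graph lies on or above $(0,0)$, $(1,1)$ and all the points
\begin{equation}\label{points}
\bigl(U(\theta y),L(y)\bigr),\qquad y\in\mathbb R .
\end{equation}

\begin{lem}\label{pair}
$R_a$ is a continuous concave d.f.\ with $R_a(0)=0$. There is a function $Q$ such that $e^{Q(V)}$ has its d.f.\ in $\M_\theta(r)$ if $V$ is uniform, and in $\M_1(r)$ if $V$ has d.f.\ $R_a$.
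\end{lem}

\begin{proof}
Write $R=R_a$. Since $u\le R(u)\le1$, the concave function $R$ is nondecreasing and continuous on $(0,1]$. We claim that
\begin{equation}\label{tangent}
R(Ce^{-\theta y})\le Ce^{-y}\qquad(y\ge z_0).
\end{equation}
The concave function $\phi(u)=C(u/C)^{1/\theta}$ maps $Ce^{-\theta s}$ to $Ce^{-s}$. Its tangent at $Ce^{-\theta y}$ has a nonnegative intercept, and its slope $\theta^{-1}e^{(\theta-1)y}$ is at least $1$ because $y\ge1$. So the tangent lies above $(0,0)$, $(1,1)$ and the points \eqref{points} with abscissa $1$. For the other points, $U(\theta s)\ge Ce^{-\theta s}$ gives $\phi(U(\theta s))\ge Ce^{-s}\ge L(s)$. Hence the tangent lies above $R$. This proves \eqref{tangent}, and also $R(0+)=0$.

Let $R^{-1}$ be the continuous inverse of $R$ restricted to $[0,\min\{u:R(u)=1\}]$. Define $S(y)=1$ for $y<0$ and
\[
S(y)=\max\{L(\theta y),R^{-1}(L(y))\}\qquad(y\ge0).
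\]
This is a survival function. As $R(U(\theta y))\ge L(y)$, we have $L(\theta y)\le S(y)\le U(\theta y)$ for all $y$. For $y\ge0$,
\[
R(S(y))=\max\{R(L(\theta y)),L(y)\}.
\]
By \eqref{tangent}, this is at most $Ce^{-y}\le U(y)$ when $y\ge z_0$. For $y<z_0$ we have $U(y)=1$. Thus $L\le R\circ S\le U$ everywhere. Take $Q(v)=\inf\{y:S(y)\le v\}$. Then $Q(V)>y$ if and only if $V<S(y)$, and \eqref{LU} gives the assertion.
\end{proof}

\begin{lem}\label{score}
There is a nondecreasing function $g:\mathbb R\to[0,\infty)$, constant on $(-\infty,0]$, with the following properties. If $F\in\M_\theta(r)$, then $g(Y)$ is stochastically smaller than $R_a'(V)$ with $V$ uniform. If $F\in\M_1(r)$, then $g(Y)$ is stochastically larger than $R_a'(V)$ with $V$ distributed according to $R_a$.
\end{lem}

\begin{proof}
Write $R=R_a$. On the compact set $I=\{-\infty\}\cup[z_0/\theta,\infty]$, let $(u(y),v(y))$ be the point \eqref{points} for finite $y$, the point $(1,1)$ at $-\infty$, and the point $(0,0)$ at $\infty$. Both coordinates are continuous and nonincreasing. The omitted points \eqref{points} lie below $(1,1)$, so they do not affect $R$.

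For $\lambda>0$, let $y_\lambda$ be the smallest maximizer of $v-\lambda u$ on $I$, and put $u_\lambda=u(y_\lambda)$. If $y<y_\lambda$, then $v(y)-\lambda u(y)<v(y_\lambda)-\lambda u_\lambda$. This inequality persists when the coefficient $\lambda$ is increased, since $u(y)\ge u_\lambda$. So $y_\lambda$ is nondecreasing in $\lambda$. The line of slope $\lambda$ through $(u_\lambda,v(y_\lambda))$ lies above all the points, hence above $R$. Therefore $v(y_\lambda)=R(u_\lambda)$, with $R'\ge\lambda$ on $(0,u_\lambda)$ and $R'\le\lambda$ on $(u_\lambda,1)$.

Put $g(y)=\sup\{\lambda>0:y_\lambda<y\}$, with $\sup\emptyset=0$. Comparison with $(0,0)$ gives $u_\lambda\le1/\lambda$, so $g(y)\le1/U(\theta y)<\infty$. The function $g$ is nondecreasing and constant on $(-\infty,0]$, and
\[
\{g(Y)>\lambda\}\subset\{Y>y_\lambda\}\subset\{g(Y)\ge\lambda\}.
\]
By \eqref{LU}, $P_F(g(Y)>\lambda)\le u_\lambda$ on $\M_\theta(r)$, and $P_F(g(Y)\ge\lambda)\ge R(u_\lambda)$ on $\M_1(r)$. For all but countably many $\lambda$, the set $\{R'=\lambda\}$ is Lebesgue null. For those $\lambda$, the events $\{R'(V)>\lambda\}$ and $\{R'(V)\ge\lambda\}$ have probability $u_\lambda$ under the uniform law and $R(u_\lambda)$ under $R$. Both orderings follow.
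\end{proof}

\begin{teo}[Exact minimax length]\label{exact}
Let $r$ satisfy \eqref{r}, and let $n\ge1$ and $a>0$. If $\pi_n(R_a)>p$, then $w_n^*\ge a$. If $\pi_n(R_a)\le p$, then $w_n^*\le a$. Hence
\[
w_n^*=\inf\{a>0:\pi_n(R_a)\le p\}.
\]
\end{teo}

\begin{proof}
Suppose that $w_n(T)<a$. Compute $T$ from the variables $e^{Q(V_i)}$ of Lemma \ref{pair}, and decide for $R_a$ when $T<e^a$. Both error probabilities are at most $p$, so $\pi_n(R_a)\le p$. This proves the first assertion.

Now suppose that $\pi_n(R_a)\le p$, and let $\varphi$ define the optimal test. Take $g$ from Lemma \ref{score} and an independent uniform variable $W$, and set
\[
T=e^a\inf\Bigl\{t>0:\ \varphi\Bigl(\prod_{i=1}^ng(t\log X_i)\Bigr)>W\Bigr\}.
\]
The product is nondecreasing in $t$. Let $F\in\M_\alpha(r)$. If $T>\alpha e^a$, the inequality in braces fails at $t=\alpha$, where $X^t$ has its d.f.\ in $\M_1(r)$. If $T<\alpha e^{-a}$, it holds at $t=\alpha/\theta$, where $X^t$ has its d.f.\ in $\M_\theta(r)$. By Lemma \ref{score} and independence, each event has probability at most $\pi_n(R_a)$. Thus $w_n(T)\le a$.
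\end{proof}

\begin{rmq}
The lower bound uses only the indices $1$ and $e^{2a}$, or $\alpha_0$ and $\alpha_0e^{2a}$ after a power transformation. So the asymptotic results below are unchanged if $\alpha$ is restricted to an open interval.
\end{rmq}

\subsection{Asymptotic lengths}

Let $N(u)$ denote a binomial variable with parameters $n$ and $u$.

\begin{lem}\label{binom}
Let $z=\log(Cn/k)>0$. The maxima over $F\in\M_\alpha(r)$ of $P_F(\hat\alpha_k<\alpha e^{-a})$ and $P_F(\hat\alpha_k>\alpha e^{a})$ are, respectively,
\[
P\bigl(N(U(ze^a))>k\bigr)\qquad\text{and}\qquad P\bigl(N(L(ze^{-a}))\le k\bigr).
\]
\end{lem}

\begin{proof}
The first event says that more than $k$ of the $\alpha Y_i$ exceed $ze^a$. The second says that at most $k$ of them are at least $ze^{-a}$. The upper bounds follow from \eqref{LU}. They are attained when the survival function of $\alpha Y$ is $1$ on $(-\infty,0)$ and equals $U$, respectively $L$, on $[0,\infty)$.
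\end{proof}

\begin{lem}\label{gap}
Suppose that $u=U(\theta y)<v=L(y)$. Then there is $z\ge z_0$ with $y<z\le\theta y$ such that
\[
Ce^{-z}\le u<v\le Ce^{-z+2az}\qquad\text{and}\qquad 0<\log(v/u)\le2\bigl(az-r(z)\bigr).
\]
\end{lem}

\begin{proof}
As $u<1$, we have $u=Ce^{-z+r(z)}$ for some $z\in[z_0,\theta y]$. Also $v=Ce^{-s-r(s)}$ for some $s\ge\max(y,z_0)$, and $u<v$ forces $s<z$. From $s\ge z/\theta$ we get $s\ge(1-2a)z$ and $z-s\le(z+s)\tanh a\le(z+s)a$. By \eqref{r}, $r(s)\ge sr(z)/z$. Hence
\[
0<\log(v/u)=z-s-r(z)-r(s)\le(z+s)\bigl(a-r(z)/z\bigr)\le2\bigl(az-r(z)\bigr).\qedhere
\]
\end{proof}

\subsubsection{Envelopes that do not vanish at infinity}

In this case no first-order improvement of \eqref{est} is possible.

\begin{teo}[Asymptotic minimaxity of $\hat\alpha_k$]\label{wide}
If $r$ satisfies \eqref{r} and $\lim_{z\to\infty}r(z)\in(0,\infty]$, then
\[
w_n^*\sim\hat w_n\sim w_n\bigl(\hat\alpha_{\lfloor\log n\rfloor}\bigr)\sim\frac{r(\log n)}{\log n}.
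\]
\end{teo}

\begin{proof}
Put $\ell=\log n$ and $a=b\,r(\ell)/\ell$ with $b$ fixed, so that $a\to0$. The assumptions give $\inf_{z\ge\ell}r(z)\sim r(\ell)$, and $r(z)\sim r(\ell)$ whenever $z\sim\ell$.

Let $b<1$. For a point $(u,v)$ of \eqref{points} with $u<v$, Lemma \ref{gap} gives $r(z)/z<a$. Then $z>\ell$ by \eqref{r}, and so $z>r(z)/a\ge(1-o(1))\ell/b$. It follows that $v\le Ce^{-(1-2a)z}=o(1/n)$, uniformly over these points. Thus $R_a(u)\le u+o(1/n)$ uniformly on $[0,1]$. By Lemma \ref{test}(ii) and Theorem \ref{exact}, $w_n^*\ge a$ for large $n$.

Let $b>1$, $k=\lfloor\log n\rfloor$ and $z=\log(Cn/k)\sim\ell$. Then
\[
nU(ze^a)\le ke^{-(b-1+o(1))r(\ell)},\qquad nL(ze^{-a})\ge ke^{(b-1+o(1))r(\ell)}.
\]
Since $k\to\infty$ and $r$ is bounded away from $0$, both probabilities of Lemma \ref{binom} tend to $0$ by Chebyshev's inequality. So $w_n(\hat\alpha_k)\le a$ for large $n$.
\end{proof}

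\subsubsection{Envelopes that vanish at infinity}

Suppose now that $r(z)\to0$, so that $r$ is nonincreasing. Define
\[
d(\sigma)=\min_{z\ge z_0}\frac{r(z)+\sigma e^{z/2}}{z},\qquad
\sigma_n=\frac q{\sqrt{Cn}},\qquad d_n=d(\sigma_n),
\]
and let $z_n$ be a minimizer for $\sigma=\sigma_n$. We have
\begin{equation}\label{dn}
d_n\log n\to0,\qquad z_n\to\infty,\qquad d_n/\sigma_n\to\infty,\qquad z_n=O(\log n).
\end{equation}
The first relation follows by trying $z=\frac12\log n$, and the second from $0<r(z_n)/z_n\le d_n$. The last two follow from $\sigma_ne^{z_n/2}/z_n\le d_n$.

\begin{teo}[Accuracy of $\hat\alpha_k$]\label{narrow}
If $r$ satisfies \eqref{r} and $r(z)\to0$, then $\hat w_n\sim d_n$.
\end{teo}

\begin{proof}
Put $a=bd_n$ with $b$ fixed, and $k_n=Cne^{-z_n}$. By \eqref{dn}, $r(z_n)+q/\sqrt{k_n}=d_nz_n\to0$. So $k_n\to\infty$, and also $k_n/n\to0$.

Let $b>1$. Take $k=\lfloor Cn\exp(-z_ne^a)\rfloor\sim k_n$ and $z=\log(Cn/k)\ge z_ne^a$. Then $r(ze^{\pm a})\le r(z_n)$, and
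\[
ze^a-z\ge z-ze^{-a}\ge az_n\ge r(z_n)+bq/\sqrt{k_n}.
\]
Hence $nU(ze^a)\le ke^{-bq/\sqrt{k_n}}$ and $nL(ze^{-a})\ge ke^{bq/\sqrt{k_n}}$. By the normal approximation to the binomial law, both probabilities of Lemma \ref{binom} are at most $\Phi(-bq)+o(1)$. As $\Phi(-bq)<p$, we get $\hat w_n\le a$ for large $n$.

Let $b<1$, and suppose that $w_n(\hat\alpha_k)<a$ for some $k=k(n)$ along a subsequence. Put $y=e^{-a}\log(Cn/k)$, $u=U(\theta y)$ and $v=L(y)$. Lemma \ref{binom} gives
\begin{equation}\label{two}
P(N(u)>k)\le p,\qquad P(N(v)>k)\ge1-p.
\end{equation}
Coupling the two binomial variables shows that $n(v-u)\ge1-2p$. Take $z$ from Lemma \ref{gap}. Since $z=O(\log n)$, we have $r(z)<az\to0$. Therefore $z\to\infty$ and $u\sim v\sim Ce^{-z}\sim k/n\to0$. Together with $n(v-u)\ge1-2p$, this forces $k\to\infty$. The normal approximation in \eqref{two} now shows that $k-nu$ and $nv-k$ are both at least $(q-o(1))\sqrt k$. Consequently
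\[
2\bigl(az-r(z)\bigr)\ge\log\frac vu\ge\frac{v-u}{v}\ge\frac{2q-o(1)}{\sqrt k}=(2-o(1))\,\sigma_ne^{z/2}.
\]
This yields $a\ge(1-o(1))d_n$, a contradiction.
\end{proof}

To evaluate $w_n^*$ we rescale the envelope. Along any sequence of sample sizes tending to infinity, let $\zeta_n\to\infty$ be such that $m_n=Cne^{-\zeta_n}\to\infty$. Note that $q/\sqrt{m_n}=\sigma_ne^{\zeta_n/2}$. Put
\[
\delta_n=\frac{q}{\zeta_n\sqrt{m_n}},\qquad
\eps_n(t)=\frac{\sqrt{m_n}}q\,r(\zeta_n-\log t)\quad(0<t\le e^{\zeta_n-z_0}).
\]

\begin{lem}\label{scale}
Let $\eps:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $t\eps(t)$ convex. For $0<b<\eps(\infty)$, let
\[
J(b)=\int_0^\infty\bigl(b-(t\eps(t))'\bigr)_+^2\,dt .
\]
\begin{enumerate}
\item[(i)] If $\liminf\eps_n(t)\ge\eps(t)$ for all $t>0$ and $J(b)<1$, then $w_n^*\ge b\delta_n$ for large $n$.
\item[(ii)] If $\eps_n(t)\to\eps(t)$ for all $t>0$ and $J(b)>1$, then $w_n^*\le b\delta_n$ for large $n$.
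\item[(iii)] If $\eps_n(t)\to\eps(t)$ for all $t>0$, then $d_n/\delta_n\to D:=\inf_{t>0}\{\eps(t)+t^{-1/2}\}$.
\end{enumerate}
\end{lem}

\begin{proof}
The $\eps_n$ are nondecreasing and $\eps$ is continuous, so each hypothesis on $\eps_n$ holds uniformly on compact subsets of $(0,\infty)$. For (i) and (ii), put $a=b\delta_n$, choose $K\ge1$ with $\eps(K)>b$, and let
\[
f_0(t)=\max_{0\le s\le t}s(b-\eps(s)).
\]
This function is concave, nondecreasing and constant on $[K,\infty)$, and $\|f_0'\|^2=J(b)$.

(i) Choose $\eta>0$ so that $f(t)=f_0(t)+\eta\min(t,K)^{3/4}$ has $\|f'\|<1$, and define $G_n$ by \eqref{G}. It suffices to prove $R_a\le G_n$ for large $n$. Indeed, Lemma \ref{test} then gives $\liminf\pi_n(R_a)\ge\Phi(-q\|f'\|)>p$, and Theorem \ref{exact} applies.

Since $G_n$ is a concave d.f., we need only show $v\le G_n(u)$ for the points $(u,v)$ of \eqref{points} with $u<v$. Take $z$ from Lemma \ref{gap} and put $t=e^{\zeta_n-z}$. Then
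\[
t\le nu/m_n<nv/m_n\le te^{2az}.
\]
Using $v-u\le v\log(v/u)$, we obtain
\begin{equation}\label{delta}
0<\frac{n(v-u)}{2q\sqrt{m_n}}\le te^{2az}\Bigl\{b\Bigl(1-\frac{\log t}{\zeta_n}\Bigr)-\eps_n(t)\Bigr\}.
\end{equation}
For large $n$ we have $\eps_n(K)>b$, so \eqref{delta} forces $t<K$. Also $e^{2az}=e^{2a\zeta_n}t^{-2a}$, where $a\zeta_n\to0$. For $t\le1$ and large $n$, it follows that $te^{2az}\le2t^{7/8}$, and that the right side of \eqref{delta} is at most $2bt^{7/8}(1+\log(1/t))$. This is at most $\frac\eta2t^{3/4}$ on some fixed interval $(0,t_0]$. On $[t_0,K]$ the right side of \eqref{delta} is at most $f_0(t)+o(1)$, uniformly. Hence, for large $n$ and all the points considered,
\[
\frac{n(v-u)}{2q\sqrt{m_n}}\le f(t)-\frac\eta2t^{3/4}.
\]
On the other hand, $u\le(m_n/n)te^{2az}=o(1)t^{3/4}$ uniformly in $t\le K$, so that
\[
\frac{n(G_n(u)-u)}{2q\sqrt{m_n}}\ge f(t)-uf(K)\ge f(t)-o(1)t^{3/4}.
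\]
Thus $v\le G_n(u)$, as required.

(ii) Let $t^*>0$ be the first point at which $f_0$ is maximal. On $[0,t^*]$ we have $f_0(t)=t(b-\eps(t))$. Interpolate $f_0$ linearly on a fine grid $0<t_1<\dots<t_M=t^*$, extend it by a constant, and multiply by a number slightly below $1$. This gives a concave polygonal function $f$ with $\|f'\|>1$ and $f(t_j)<t_j(b-\eps(t_j))$ for each $j$. Define $G_n$ by \eqref{G}, and put $u_j=m_nt_j/n$.

Fix $j$. For large $n$, choose $z$ with $U(z)=Ce^{-z+r(z)}=u_j$, and put $y=z/\theta$. Then $z=\zeta_n-\log t_j+o(1)$ and $z-y\sim2bq/\sqrt{m_n}$. Hence
\[
\log\frac{L(y)}{u_j}\ge z-y-r(y)-r(z)=\frac{2q}{\sqrt{m_n}}\bigl(b-\eps(t_j)+o(1)\bigr).
\]
So $R_a(u_j)\ge L(y)\ge G_n(u_j)$ for large $n$. The function $G_n$ is linear between the points $0,u_1,\dots,u_M,1$, and $R_a$ is concave. Therefore $R_a\ge G_n$, and $\limsup\pi_n(R_a)\le\Phi(-q\|f'\|)<p$. Theorem \ref{exact} applies again.

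(iii) By the definitions,
\[
\frac{d_n}{\delta_n}=\min_t\frac{\eps_n(t)+t^{-1/2}}{1-(\log t)/\zeta_n}.
\]
Let $H>1$. On $[1/H,H]$ the quotient converges uniformly to $\eps(t)+t^{-1/2}$. For $t\ge H$ it is at least $\eps_n(H)$, which tends to $\eps(H)\ge D-H^{-1/2}$. For $t\le1/H$ it is at least $t^{-1/2}/(1+\log(1/t))$, which exceeds $D$ if $H$ is large. Let $H\to\infty$.
\end{proof}

For $\rho>0$, define
\[
\kappa(\rho)=2\Bigl(\frac\tau2\Bigr)^{\tau},\qquad\text{where }\tau=\frac{1+\rho}{1+2\rho}\in\Bigl(\frac12,1\Bigr).
\]
Its minimum is $2e^{-2/e}$. It is attained at $\tau=2/e$, that is, at $\rho=(e-2)/(4-e)$. For $\eps(t)=Bt^\rho$ with $B>0$, direct computation gives
\begin{equation}\label{power}
\begin{aligned}
D&=(1+2\rho)\,B^{1/(1+2\rho)}(2\rho)^{-2\rho/(1+2\rho)},\\
J(b)&=\frac{2\rho^2b^2}{(1+\rho)(1+2\rho)}\Bigl(\frac b{(1+\rho)B}\Bigr)^{1/\rho}
=\Bigl(\frac{b}{\kappa(\rho)D}\Bigr)^{2+1/\rho}.
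\end{aligned}
\end{equation}

\begin{teo}[Power remainders]\label{hall}
Let $r(z)=Ae^{-\rho z}$ with $A,\rho>0$, so that the bound in \eqref{band} is $Ax^{-\rho\alpha}$. Then
\[
\hat w_n\sim\frac{(1+2\rho)^2A^{1/(1+2\rho)}}{\log n}\Bigl(\frac{q^2}{4\rho^2Cn}\Bigr)^{\rho/(1+2\rho)}
\qquad\text{and}\qquad\frac{w_n^*}{\hat w_n}\to\kappa(\rho).
\]
\end{teo}

\begin{proof}
Define $\zeta_n$ by $Ae^{-\rho\zeta_n}=\sigma_ne^{\zeta_n/2}$. Then $\zeta_n\sim(\log n)/(1+2\rho)$, $m_n\to\infty$, $\eps_n(t)=t^\rho$ and $\delta_n=A^{1/(1+2\rho)}\sigma_n^{2\rho/(1+2\rho)}/\zeta_n$. Apply Lemma \ref{scale}, formulas \eqref{power} with $B=1$, and Theorem \ref{narrow}.
\end{proof}

\subsection{Sharp efficiency bounds}

We now compare $w_n^*$ and $\hat w_n$ over all envelopes.

\begin{teo}[Efficiency of $\hat\alpha_k$]\label{main}
For every $r$ satisfying \eqref{r},
\begin{align}
\liminf_{n\to\infty}\frac{w_n^*}{\hat w_n}&\ge1-\tfrac12e^{-3/2}=0.8884\ldots,\label{k1}\\
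\limsup_{n\to\infty}\frac{w_n^*}{\hat w_n}&\ge2e^{-2/e}=0.9582\ldots.\label{k2}
\end{align}
There is an envelope for which equality holds in \eqref{k1}. Equality holds in \eqref{k2} for $r(z)=Ae^{-\rho z}$ with $\rho=(e-2)/(4-e)$ and any $A>0$.
\end{teo}

\begin{proof}
By Theorem \ref{wide} we may assume that $r(z)\to0$. By Theorem \ref{narrow} we may then replace $\hat w_n$ by $d_n$.

For large $n$, define $\zeta_n\ge2$ by $\sigma_ne^{\zeta_n/2}/\zeta_n=d_n$. By \eqref{dn}, $\zeta_n\to\infty$, $\zeta_n=O(\log n)$ and $q/\sqrt{m_n}=d_n\zeta_n\to0$. So Lemma \ref{scale} is available, with $\delta_n=d_n$. For each $\lambda>0$, the definition of $d$ gives $r(z)\ge z\,d(\lambda\sigma_n)-\lambda\sigma_ne^{z/2}$. Dividing by $d_n\zeta_n$, we get
\begin{equation}\label{dual}
\eps_n(t)\ge\Bigl(1-\frac{\log t}{\zeta_n}\Bigr)\frac{d(\lambda\sigma_n)}{d(\sigma_n)}-\lambda t^{-1/2}.
\end{equation}

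\emph{Proof of \eqref{k1}.} Taking $\lambda=1$ and using $\eps_n\ge0$, we have
\[
\liminf\eps_n(t)\ge\eps_*(t):=(1-t^{-1/2})_+ .
\]
The function $t\eps_*(t)=(t-\sqrt t)_+$ is convex. For $\eps=\eps_*$ and $1/2<b<1$,
\begin{equation}\label{J}
J(b)=b^2+\int_1^{1/(4(1-b)^2)}\Bigl(\frac1{2\sqrt t}-(1-b)\Bigr)^2dt=\frac14+\frac12\log\frac1{2(1-b)}.
\end{equation}
This increases with $b$ and equals $1$ at $b=1-\frac12e^{-3/2}$. Lemma \ref{scale}(i) gives \eqref{k1}.

\emph{Proof of \eqref{k2}.} We first find sample sizes at which $d$ is locally bounded below by a power; these are the P\'olya peaks. Since $d(\sigma)$ is nondecreasing and $d(\sigma)/\sigma$ is nonincreasing, the function $\psi(x)=\log d(e^x)$ is nondecreasing and $1$-Lipschitz. For $j\ge1$, let $x_j$ minimize $\psi(x)+(x+j^2)^2/j$ over $\mathbb R$. Comparison with $x=-j^2$ gives $|x_j+j^2|\le j$, so $x_j\to-\infty$. With $\nu_j=-2(x_j+j^2)/j$, minimality reads
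\[
\psi(x_j+h)-\psi(x_j)\ge\nu_jh-h^2/j\qquad(h\in\mathbb R).
\]
Letting $h\to0$ from each side shows that $0\le\nu_j\le1$. Pass to a subsequence on which $\nu_j\to\nu$, and put $n_j=\lceil q^2e^{-2x_j}/C\rceil$. Then $\log\sigma_{n_j}=x_j+o(1)$. Along $(n_j)$, therefore, $\liminf d(\lambda\sigma_n)/d(\sigma_n)\ge\lambda^\nu$ for every $\lambda>0$. By \eqref{dual},
\begin{equation}\label{legendre}
\liminf_j\eps_{n_j}(t)\ge\sup_{\lambda>0}\bigl(\lambda^\nu-\lambda t^{-1/2}\bigr).
\end{equation}

If $0<\nu<1$, the supremum equals $Bt^\rho$, with $\rho=\nu/(2-2\nu)$ and $B=(1-\nu)\nu^{\nu/(1-\nu)}$. The choice $\lambda=1$ shows that $Bt^\rho+t^{-1/2}\ge1$, so $D\ge1$ in \eqref{power}. Lemma \ref{scale}(i) then gives
\[
\liminf_j w_{n_j}^*/d_{n_j}\ge\kappa(\rho)\ge2e^{-2/e}.
\]
If $\nu$ is $0$ or $1$, the supremum in \eqref{legendre} is at least $\eps(t)=(1-1/t)_+$. For this function $J(b)=b^2$ on $(0,1)$, so the lower limit is at least $1$. This proves \eqref{k2}.

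\emph{Cases of equality.} For \eqref{k2}, use Theorem \ref{hall}. For \eqref{k1}, we build an envelope that repeats the profile $\eps_*$. Let $\xi_j=z_0+2j^2$ and $c_j=e^{-j^3}$ for $j\ge1$. On the disjoint intervals $[\xi_j-j,\xi_j+j]$, put
\[
r(z)=c_j\Bigl\{\bigl(1-e^{(z-\xi_j)/2}\bigr)_++\frac1j\Bigr\}.
\]
Interpolate linearly between these intervals, and extend by a constant to $[z_0,z_0+1]$. Since $2c_{j+1}\le c_j/j$, the function $r$ is positive, continuous and nonincreasing, with limit $0$. So it satisfies \eqref{r}.

Along $n=\lceil q^2e^{\xi_j}/(Cc_j^2)\rceil$, use Lemma \ref{scale} with the new choice $\zeta_n=\xi_j$. Then $\sqrt{m_n}\sim q/c_j\to\infty$ and $\eps_n(t)\to\eps_*(t)$ for all $t>0$. Parts (i) and (ii), with \eqref{J}, give $w_n^*/\delta_n\to1-\frac12e^{-3/2}$. Part (iii) gives $d_n/\delta_n\to1$. This completes the proof.
\end{proof}

\section{Examples and applications}\label{appl}

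\subsection{Tails that need not be regularly varying}

Suppose only that $C_1x^{-\alpha}\le\barF(x)\le C_2x^{-\alpha}$ for $\alpha\log x\ge z_0$, with known constants $0<C_1<C_2$. This is \eqref{band} with $C=\sqrt{C_1C_2}$ and a constant envelope. Theorem \ref{wide} gives
\[
w_n^*\sim\hat w_n\sim\frac{\log(C_2/C_1)}{2\log n}.
\]
For $C_1=1$ and $C_2=e$, the class contains the tail $e^{-\lfloor\log x\rfloor}$ considered in \cite{Cad}. For the wider bands $r(z)=Az^\gamma$ with $0<\gamma<1$, both lengths are asymptotic to $A(\log n)^{\gamma-1}$. In all these cases the one choice $k=\lfloor\log n\rfloor$ is asymptotically minimax.

\subsection{Power remainders and the rate $n^{-1/2}$}

Some values of the limiting efficiency in Theorem \ref{hall} are as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$\rho$ & 0.1 & 0.5 & 1 & 2 & 5\\
\midrule
$\kappa(\rho)$ & 0.9782 & 0.9584 & 0.9615 & 0.9712 & 0.9846\\
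\bottomrule
\end{tabular}
\end{center}

Theorems \ref{wide}, \ref{narrow} and \ref{main}, with \eqref{dn}, show that $\sqrt n\,w_n^*\to\infty$ for every envelope. So no estimator attains uniformly on any of our models the rate $n^{-1/2}$ announced in \cite[Remark 2.3]{Cad}.

That rate was deduced from \cite[Theorem 4]{Cad}, which asserts a centred normal limit whenever $k\to\infty$ and $k/n\to0$. The statement needs a condition on the bias. Take a continuous $F$ with $\barF(x)=Cx^{-\alpha}(1+x^{-2\beta})$ for large $x$, and let $E_{n-k:n}=-\log\barF(X_{n-k:n})$. With probability tending to one,
\[
\alpha\sqrt k\,\log\frac{Cn}k\Bigl(\frac1{\hat\alpha_k}-\frac1\alpha\Bigr)
=\sqrt k\Bigl(E_{n-k:n}-\log\frac nk\Bigr)+\sqrt k\log\bigl(1+X_{n-k:n}^{-2\beta}\bigr).
\]
The first term on the right is asymptotically standard normal. The second has exact order $\sqrt k\,(k/n)^{2\beta/\alpha}$ in probability, and diverges for $k=\lfloor n/\log n\rfloor$.

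\section{Conclusions}\label{concl}

On a known band satisfying \eqref{r}, one well chosen order statistic is nearly as good as the whole sample. It is asymptotically minimax when the envelope does not vanish at infinity. Otherwise the largest asymptotic gain is $\frac12e^{-3/2}$ along a sequence of sample sizes, and $1-2e^{-2/e}$ along all of them. These results concern equal-tailed intervals of fixed length, with $C$ and $r$ known to every procedure. We make no claim about mean squared error or a data-driven choice of $k$.

\appendix
\section{Proof of Lemma \ref{test}}

\begin{proof}[Proof of (i)]
The optimal test for $R$ decides for $R$ with a probability that is nonincreasing in each $V_i$. The $V_i$ are stochastically smaller under $\tilde R$ than under $R$. So the same test, used for $\tilde R$, has both errors at most $\pi_n(R)$.
\end{proof}

\begin{proof}[Proof of (ii)]
By concavity, the total variation distance between $R$ and the uniform law is $\max_u(R(u)-u)$. The distance between the $n$-fold products is at most $n$ times as large. The two errors of any test sum to at least one minus this distance.
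\end{proof}

\begin{proof}[Proof of (iii)]
For large $n$ we have $n/m_n\ge K$, so $G_n(1)=1$. Moreover $G_n'=1+h_n$, where
\[
h_n(u)=\frac{2q}{\sqrt{m_n}}f'\Bigl(\frac{nu}{m_n}\Bigr)-\frac{2q\sqrt{m_n}}nf(K)
\]
is nonincreasing and eventually larger than $-1$. Thus $G_n$ is a concave d.f. Put $s=2q\|f'\|$. Then $\int h_n=0$ and $n\int h_n^2=s^2-4q^2f(K)^2m_n/n\to s^2$. For each $\eta>0$ and large $n$,
\[
n\int h_n^2\,1_{\{|h_n|>\eta\}}\le4q^2\int f'^{\,2}\,1_{\{2qf'>\eta\sqrt{m_n}\}}\to0 .
\]
Under the uniform law, this Lindeberg condition gives $\sum_ih_n(V_i)\to\mathcal N(0,s^2)$ in distribution. It also gives $\sum_ih_n(V_i)^2\to s^2$ and $\max_i|h_n(V_i)|\to0$ in probability. So the log-likelihood ratio $\sum_i\log(1+h_n(V_i))$ converges in law to $\mathcal N(-s^2/2,s^2)$. By Le Cam's third lemma \cite[Example 6.7]{vdV}, its limit under $G_n$ is $\mathcal N(s^2/2,s^2)$. The test based on its sign minimizes the sum of the two errors, and each of its errors tends to $\Phi(-s/2)$. Hence $\pi_n(G_n)\to\Phi(-s/2)$.
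\end{proof}

\end{document}
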